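# Computing a Planar Shortest Network under a Given Steiner Topology to High Accuracy Is P-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Ye compute an ε-optimal network under a given full Steiner topology on $N$ points of the plane in $O(\sqrt N(\log(\bar c/\epsilon)+\log N))$ iterations, where $\bar c$ is the diameter of the point set. We study how far this bound can be lowered. We construct topologies whose shortest networks, in which edges cross and shrink, evaluate arbitrary Boolean circuits. Consequently, finding a network within 1 of the shortest, for integer coordinates of $O(N)$ bits, is P-complete. The same construction gives $2^{\Omega(N)}$ different sets of shrinking edges as one point moves along a segment. It also gives instances with $\log(\bar c/\epsilon)=\Theta(N)$ that require $\Omega(\log(\bar c/\epsilon)/\log N)$ iterations of every method whose iterations are algebraic steps of polynomial size and which tolerates arbitrary rounding errors at polynomial precision. A second construction has integer coordinates of magnitude $O(N)$ and a unique shortest network with an edge of positive length $2^{-2^{\Omega(N)}}$.

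**Key words.** sum of Euclidean norms, Steiner topology, degeneracy, P-completeness, lower bounds

## 1. Introduction

This paper is motivated by a question about the shortest network under a given topology: must the number of iterations grow with the number of correct digits? The problem is convex, its graph is a tree, and each vertex has only two coordinates. One might hope that a variant of Newton's method solves it in very few iterations. We show that it is instead as hard to parallelize as any problem solvable in polynomial time.

The problem arises in algorithms for Steiner minimal trees. Hwang [14] solved it in linear time when the shortest network is nondegenerate. Hwang and Weng [15] gave an $O(N^2)$ algorithm for the case in which no vertex of the shortest network has degree greater than 3. Overton [18] obtained quadratic convergence for sums of norms near a sufficiently regular minimizer. Xue and Ye [20] removed all assumptions on degeneracy. Their interior-point algorithm takes $O(\sqrt N(\log(\bar c/\epsilon)+\log N))$ iterations of $O(N)$ operations each. In their second computational example, two Steiner points coincide and the network contains a crossing. Such crossings are our building blocks.

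Later work lowered the total number of operations. Cohen, Lee, Miller, Pachocki, and Sidford [5] solved the single facility problem in nearly linear time. Dong, Lee, and Ye [9] did the same for convex programs with blocks of bounded size and bounded treewidth. In both algorithms, the bound on the number of successive steps is at least linear in $\log(1/\epsilon)$.

Less is known about lower bounds. Bajaj [3] showed that the single facility problem for five points is not solvable by radicals, which does not restrict approximation. Allamigeon, Benchimol, Gaubert, and Joswig [1] and Allamigeon, Gaubert, and Vandame [2] proved iteration lower bounds for methods that follow a central path of specially designed linear programs. Dobkin, Lipton, and Reiss [8] proved that general linear programming is P-hard. Mulmuley [17] derived parallel lower bounds for flow problems from the number of breakpoints of a parametric instance. We know of no result of these kinds for a given tree topology in the plane, where there are no constraints, weights, or cycles with which to encode a computation.

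In this paper, we first construct a planar network that carries out the recurrence
$$x_k=|x_{k-1}-a_k|,\qquad k=1,\dots,n. \tag{1.1}$$
This recurrence describes list scheduling on two processors, which Helmbold and Mayr [13] proved P-complete. Our contribution is its realization by a shortest network. Encoding numbers in the position of a taut path goes back to Canny and Reif [4], who used obstacles in three dimensions. The geometrically decreasing priorities that we use are familiar from the cube of Klee and Minty [16]. From the construction we obtain the first three results stated in the abstract. We then show that polynomially many digits of accuracy need not reveal which edges shrink. Throughout, the topology is prescribed and need not be that of a Steiner minimal tree.

Section 2 recalls the problem and its optimality conditions. Section 3 describes the construction, and section 4 analyzes it. Section 5 contains three applications. Section 6 gives the example with a very short edge, and section 7 concludes the paper.

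## 2. Shortest networks under a given topology

A *topology* is a tree whose vertices are either fixed points of the plane, called *regular points*, or movable points. It is a *full Steiner topology* if its leaves are the $N$ regular points and its $N-2$ movable vertices, called *Steiner points*, have degree 3. A *network* is a placement of the movable vertices.

Orient each edge $e$, and let $v_e$ be its head minus its tail. The length of the network is $\sum_e\|v_e\|$. The network is *ε-optimal* if its length exceeds the minimum by at most $\epsilon$. An edge *shrinks* if $v_e=0$. Logarithms are to base 2.

A family of vectors $f_e$ is *balanced* if, at each movable vertex, the sums over the incoming and the outgoing edges agree. For such a family, $\sum_e f_e^Tv_e$ is the same for all networks. By duality [20, section 3], a network is shortest if and only if there are balanced *forces* $f_e$ with
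$$\|f_e\|\le1,\qquad f_e^Tv_e=\|v_e\|. \tag{2.1}$$
The same forces then satisfy (2.1) for every shortest network. In particular, an edge with $\|f_e\|<1$ shrinks in all of them.

We will also fix a balanced family of *nominal forces* $\bar f_e$, each a unit vector or zero. The *excess* of an edge is $\|v_e\|-\bar f_e^Tv_e\ge0$. The total excess differs from the length by a constant. If $\bar f_e$ is a unit vector and the excess of $e$ is at most $E$, then
$$\bar f_e^Tv_e\ge\|v_e\|-E\ge-E,\qquad \|v_e^\perp\|^2\le2E\|v_e\|, \tag{2.2}$$
where $v_e^\perp$ is the component orthogonal to $\bar f_e$. Indeed, $\|v_e^\perp\|^2$ is the excess multiplied by $\|v_e\|+\bar f_e^Tv_e$.

## 3. A network that computes absolute values

Let $x_0,a_1,\dots,a_n\in[0,1]$, and define $x_1,\dots,x_n\in[0,1]$ by (1.1). Given $0<\eta\le1/10$, put
$$\delta=\frac{\eta}{K4^n},\qquad R_k=\frac{4^k}{\delta^2},\qquad \epsilon=\delta^3. \tag{3.1}$$
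Here $K$ is a sufficiently large absolute constant and a power of 2. The constants implied by $O(\cdot)$ in the error estimates of sections 3 and 4 are absolute and do not depend on $K$.

### 3.1. The instance

Let $d_k=(1,0)$ for odd $k$ and $d_k=(0,1)$ for even $k$. The points $o_0=0$ and $o_{k+1}=o_k+20d_k$ form a staircase. Near $o_k$ we use the coordinates
$$[X,Y]_k=o_k+Xd_k+Yd_{k+1},\qquad\text{so that}\qquad [X,Y]_{k+1}=[20+Y,X]_k .$$
The topology consists of paths, called strings and walls, and single edges, called links.

* For $0\le k\le n$, *string* $k$ runs from the regular point $[-R_k,-1]_k$ through Steiner points $A_k,B_k,C_k,D_k$ to the regular point $[R_k,-1]_k$. The points $A_0$, $C_n$, and $D_n$ are omitted.
* For $1\le k\le n$, one *wall* runs from the regular point $[a_k-3,-3]_k$ through a Steiner point $G_k$ to the regular point $[a_k+3,3]_k$. A second wall runs from $[a_k-3,3]_k$ through $H_k$ to $[a_k+3,-3]_k$. Their ends lie on the lines $Y=X-a_k$ and $Y=a_k-X$, respectively.
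* For $1\le k\le n$, the *links of stage* $k$ are $C_{k-1}G_k$, $A_kH_k$, and $D_{k-1}B_k$. One more link joins $B_0$ to the regular point $p=[0,x_0]_0$.

This is a full Steiner topology with $N=6n+3$ distinct regular points and $6n+1$ Steiner points. Only $p$ depends on $x_0$. Since $\bar c=\Theta(R_n)$,
$$\log(\bar c/\epsilon)=\Theta(n+\log(1/\eta)). \tag{3.2}$$

Orient each path from its first to its last regular point, and give its edges the unit vector in that direction as nominal force. Give the links nominal force zero. The length of a network is then its total excess plus
$$\ell_0=2\sum_{k=0}^nR_k+12\sqrt2\,n .$$
We call $Y$ the *offset* of a point $[X,Y]_k$ of string $k$. The first and last edges of a path are its *end edges*.

The idea is as follows. String $k$ prefers offset $-1$, but it must meet the other paths in the prescribed order. This keeps its offset at least $|x_{k-1}-a_k|$. Each string is four times as long as the previous one, so it pulls too weakly to displace it.

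### 3.2. The standard network

Place the Steiner points at $B_0=p$ and
$$\begin{aligned}
C_{k-1}=G_k&=[x_{k-1},\,x_{k-1}-a_k]_k,\\
A_k=H_k&=[a_k-x_k,\,x_k]_k,\\
D_{k-1}=B_k&=[x_{k-1},\,x_k]_k .
\end{aligned} \tag{3.3}$$
All links shrink and all walls are straight. The Steiner points of string $k$ have offset $x_k$, and they occur in the right order because $x_j\ge\pm(x_{j-1}-a_j)$ for all $j$. Hence only the end edges of the strings have positive excess. Note also that
$$\|B_k-A_k\|=2(x_{k-1}-a_k)^+,\qquad \|D_{k-1}-C_{k-1}\|=2(a_k-x_{k-1})^+. \tag{3.4}$$

An edge with component $R_k+O(1)$ along its nominal force and orthogonal component $b=O(1)$ has excess
$$\frac{b^2}{2R_k+O(1)}=\frac{b^2+O(\delta)}{2R_k}. \tag{3.5}$$
The total excess of the standard network is therefore
$$\delta^2\big(Q(x)+O(\delta)\big),\qquad\text{where}\quad Q(x)=\sum_{k=0}^n4^{-k}(1+x_k)^2\le\frac{16}3. \tag{3.6}$$

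## 4. Analysis of the network

We first locate the Steiner points of an ε-optimal network. We then determine which of the edges in (3.4) shrink in a shortest network.

### 4.1. The ε-optimal networks

Consider any ε-optimal network. By (3.6), its total excess $E$ is at most $6\delta^2$. Every link thus has length $O(\delta^2)$. Every wall has length $O(1)$, so by (2.2) the points $G_k$ and $H_k$ lie within $O(1)$ of $o_k$ and within $O(\delta)$ of the lines of their walls. The same holds for $C_{k-1}$ and $A_k$.

Put $v=D_{k-1}-C_{k-1}$ and $v'=B_k-A_k$. Then $\|v-v'\|=O(1)$. Since $d_{k-1}$ is orthogonal to $d_k$, (2.2) gives
$$\|v\|-E\le d_{k-1}^Tv\le d_{k-1}^Tv'+O(1)\le\sqrt{2E\|v'\|}+O(1).$$
The resulting bound also holds with $v$ and $v'$ exchanged, so both vectors have length $O(1)$. All Steiner points of string $k$ therefore lie within $O(1)$ of $o_k$. Let $y_k$ be the offset of $B_k$. By (2.2), they all have offset $y_k+O(\delta)$.

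In the coordinates $[X,Y]_k$, the offset on string $k-1$ is $X$ and the offset on string $k$ is $Y$. It follows that (3.3), with $y$ in place of $x$, gives every Steiner point up to an error $O(\delta)$. Applying the first inequality of (2.2) to $v$ and $v'$, we obtain
$$y_k\ge|y_{k-1}-a_k|-O(\delta),\qquad 1\le k\le n. \tag{4.1}$$

By (3.5), the end edges of the strings alone contribute
$$E\ge\delta^2\big(Q(y)-O(\delta)\big). \tag{4.2}$$
Comparison with (3.6) gives $Q(y)-Q(x)\le O(\delta)$.

Let $z_k=y_k-x_k$ and $z_{-1}=0$. We have $z_0=O(\delta^2)$ because of the link at $p$. Together with (4.1), this shows that the negative part of $z_k$ satisfies $z_k^-\le|z_{k-1}|+O(\delta)$. Since $0\le x_k\le1$,
$$(1+y_k)^2-(1+x_k)^2\ge2(1+x_k)z_k\ge2|z_k|-6z_k^-\ge2|z_k|-6|z_{k-1}|-O(\delta).$$
Multiplying by $4^{-k}$ and summing yields
$$O(\delta)\ge Q(y)-Q(x)\ge\frac12\sum_{k=0}^n4^{-k}|z_k|-O(\delta). \tag{4.3}$$
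Thus $|z_k|=O(4^n\delta)=O(\eta/K)$. Moreover, (3.6), (4.2), and (4.3) show that the minimum excess is $\delta^2(Q(x)+O(\delta))$. Taking $K$ large, we have the following theorem.

**Theorem 4.1.** *In every ε-optimal network for the instance of section 3, each Steiner point lies within $\eta$ of its standard position. In particular, the offset of $B_k$ is within $\eta$ of $x_k$. The minimum length differs from $\ell_0+\delta^2Q(x)$ by at most $\eta4^{-n}\delta^2$.* □

### 4.2. The shrinking edges

Now consider a shortest network, with forces $f_e$. The end edges of all paths have length at least 1 and excess $O(\delta^2)$, so they satisfy $\|f_e-\bar f_e\|=O(\delta)$. The family $f_e-\bar f_e$ is balanced. Its value on any edge is a signed sum of its values on the end edges on the side of the tree that does not contain $p$. Hence, on every edge,
$$\|f_e-\bar f_e\|=O(n\delta)=O(1/K).$$

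Suppose a link joins two paths and none of the four adjacent path edges shrinks. At either end, the force in the link is the difference of two unit vectors, so it is orthogonal to their sum. The two sums are close to twice the directions of the two paths, whose lines meet at $45^\circ$ or $90^\circ$. The sums are thus linearly independent, and the link carries no force.

Assume that, for some $k\ge1$, neither $A_kB_k$ nor $C_{k-1}D_{k-1}$ shrinks. The other path edges adjacent to the links of stage $k$ have positive length by Theorem 4.1. So these three links carry no force. Delete them, and consider the component containing string $k$. It satisfies (2.1) with balanced forces, so it is shortest under its own topology. By (3.5) and (4.3), its excess is at least
$$\delta^2\Big(\sum_{j\ge k}4^{-j}(1+x_j)^2-O(\delta)\Big). \tag{4.4}$$

We now shorten this component. Let $x'_k=x_k-1/4$ and $x'_j=|x'_{j-1}-a_j|$ for $j>k$. Then $|x'_j-x_j|\le1/4$. Put $A_k=B_k=[0,x'_k]_k$, and place the other Steiner points by (3.3) with $x'$ in place of $x$. As in section 3.2, only the end edges of the strings have excess. Replacing $x$ by $x'$ changes the sum in (4.4) by at most
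$$4^{-k}\Big(-\frac7{16}+\frac13\cdot\frac{17}{16}\Big)=-\frac{4^{-k}}{12}.$$
Since $\delta\le4^{-n}/K$, this is a contradiction for large $K$.

Hence at least one of the two edges shrinks. By Theorem 4.1, an edge whose standard length (3.4) exceeds $2\eta$ does not shrink. This proves the next theorem.

**Theorem 4.2.** *The following holds in every shortest network for the instance of section 3 and for each $1\le k\le n$. If $x_{k-1}>a_k+\eta$, then $C_{k-1}D_{k-1}$ shrinks and $A_kB_k$ does not. If $x_{k-1}<a_k-\eta$, then $A_kB_k$ shrinks and $C_{k-1}D_{k-1}$ does not.* □

## 5. Applications

In this section, we choose the numbers $a_k$ in two ways. The first choice simulates a circuit. The second makes the solution oscillate as $p$ moves.

### 5.1. P-completeness

Evaluating a topologically ordered circuit of two-input NAND gates on a given input is P-complete under logarithmic-space reductions [11]. We encode it in (1.1) by a variant of the reduction of Helmbold and Mayr [13].

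Number the gates $1,\dots,J$, and lead the output of gate $J$ by one wire to a dummy gate $J+1$. Let $U_j=8^{-j}$. A wire entering gate $j$ has weight $U_j$. Let $V_j$ be the total weight of the wires leaving gate $j$, and let $x_0$ be the total weight of the wires leaving true inputs. For gate $j$, use the four successive values
$$a=\frac{U_j}2,\quad\frac{U_j}2,\quad\frac{U_j-V_j}2,\quad\frac{U_j+V_j}2 .$$

We claim that $x_{4j-4}$ is the total weight of the true wires that leave an input or a gate numbered less than $j$ and enter a gate numbered at least $j$. This holds for $j=1$. If it holds for $j$, then $x_{4j-4}=cU_j+r$, where $c\in\{0,1,2\}$ counts the true wires entering gate $j$, and $0\le r,V_j\le2U_j/7$.

The first two steps produce $r$ if $c\le1$, and $U_j+r$ if $c=2$. Since $r\le(U_j-V_j)/2$, the last two steps send $r$ to $r+V_j$, and they send $U_j+r$ to $r$. So $V_j$ is added exactly when the gate is true, which proves the claim. In particular, $x_{4J}=bU$, where $U=U_{J+1}$ and $b\in\{0,1\}$ is the output.

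Take $n=4J+1$, $a_n=U/2$, and $\eta=U/16$. By Theorem 4.1, the offset of $B_{n-1}$ in an ε-optimal network exceeds $U/2$ exactly when $b=1$. By Theorem 4.2, the edge $A_nB_n$ shrinks in a shortest network exactly when $b=0$.

The output can also be read from lengths. Consider the two instances with $a_n=0$ and $a_n=U$. They have the same $\ell_0$, and their values of $Q$ differ by $\pm4^{-n}(2U+U^2)$, with the sign determined by $b$. Since $\epsilon\le\eta4^{-n}\delta^2$ and $4\eta<2U$, this sign survives when the two minimum lengths are approximated to within $\epsilon$.

Finally, multiply all coordinates by $1/\epsilon$, which is a power of 2. They become integers of $O(J)$ bits, and the tolerance becomes 1. The base 8 digits of $x_0$ and $V_j$ are counts of wires, so the instance can be written in logarithmic space. In the other direction, the ellipsoid method finds a 1-optimal network in polynomial time [12]. We have proved the main theorem.

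**Theorem 5.1.** *Given $N$ distinct points of the plane with integer coordinates of $O(N)$ bits and a full Steiner topology, finding a 1-optimal network is P-complete. More precisely, the problem is solvable in polynomial time, and a NAND circuit with $J$ gates, together with its input, can be transformed in logarithmic space into an instance with $N=24J+9$ in which the output is determined by each of the following:*

1. *the comparison of one specified coordinate of any 1-optimal network with a specified number;*
2. *whether one specified edge shrinks in a shortest network.*

*Approximating the minimum length to within 1 is P-hard under logarithmic-space reductions that make two queries.* □

A rational linear system can be solved in polylogarithmic time on polynomially many processors [6]. Unless P = NC, no method whose iterations can be carried out with these resources finishes in a number of iterations polynomial in $\log N$ and $\log\log(\bar c/\epsilon)$.

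The reduction also has linear size. Hence parallel time $O(N^\alpha\log^\beta(\bar c/\epsilon))$ with $0<\alpha+\beta<1$ would let us evaluate every circuit with $J$ gates in time $O(J^{\alpha+\beta})$, in both cases on polynomially many processors.

### 5.2. The number of degenerate forms

Now take
$$a_k=2^{-k},\qquad \eta=2^{-n-4}, \tag{5.1}$$
and let $x_0$ vary in $[0,1]$. By induction, $x_k\le2^{-k}$.

Suppose $x_0$ is an odd multiple of $2^{-n-1}$. Then so is every $x_k$. Hence $|x_{k-1}-a_k|>\eta$ for all $k$, and $x_n=2^{-n-1}$. Working backward from $x_n$, we can recover $x_0$ from the signs of the numbers $x_{k-1}-a_k$. The $2^n$ such values of $x_0$ thus give different sequences of signs, and Theorem 4.2 yields the following.

**Theorem 5.2.** *For each $N=6n+3$, there is a planar instance with a full Steiner topology in which, as one regular point moves along a segment, the shortest networks take at least $2^n$ different sets of shrinking edges.* □

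There are only $2N-3$ edges, so this is optimal up to the constant in the exponent. A method that follows the solution through every change of degenerate form as a point moves can therefore need exponentially many steps.

### 5.3. The number of iterations

We next prove a bound that needs no complexity assumption. It concerns the usual model of rounding error analysis.

**Definition 5.3.** Let $S\ge2$ be an integer. A *method of size $S$* holds a list of real numbers, initially the coordinates of the regular points. In one *round* it appends at most $S$ numbers.

Each new number is specified by an index $i$ and a real polynomial $q(z,w)$ of total degree at most $S$, where $z$ denotes the numbers held before the round. Its exact value is the $i$th smallest distinct real root of $q(z,\cdot)$. It is 0 if there is no such root or if $q(z,\cdot)\equiv0$. The stored value is the exact value times $1+\theta$, where $|\theta|\le2^{-S}$.

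After each round, the method sees the signs of the new numbers. Its next operations, its decision to stop, and its choice of list entries to output may depend arbitrarily on the topology, on $\epsilon$, and on the signs seen. The output must be an ε-optimal network for every choice of the errors $\theta$.

One round can take square roots, compare numbers, and, by Cramer's rule, solve a nonsingular linear system of order less than $S$. The operations in an iteration of any of the three algorithms of [20] fit into $O(1)$ rounds, with $S$ polynomial in $N$.

We use the family (5.1) and write $x=x_0$. As in Mulmuley [17], we follow a computation along a parametric family. Lower bounds for rounded computations of piecewise polynomial functions were given by Cucker and Grigoriev [7]. We keep degrees low by Taylor approximation on short intervals, in the manner of Yomdin [21].

Let $\Delta=5S^3$. We claim that, after $t$ rounds, there is an interval $I_t\subseteq[0,1]$ of length at least $(2S)^{-10t}$, and a choice of errors for each $x\in I_t$, with two properties:

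* the signs seen are the same for all $x\in I_t$;
* every stored number is a real polynomial in $x$ of degree at most $\Delta$.

This holds for $I_0=[0,1]$. Suppose it holds for $I=I_t$. After substitution, each operation of the next round is given by a polynomial $q(x,w)=\sum_jq_j(x)w^j$ of degree at most $S$ in $w$ and at most $S\Delta$ in $x$. If $q\equiv0$, the result is 0. Otherwise, we may make $q$ squarefree without changing its zeros.

Let $Z$ consist of the complex zeros of all nonzero coefficients $q_j$ and of the discriminants with respect to $w$, over all operations of the round. Then $|Z|\le4S^3\Delta$. The real parts of these points cut the middle half of $I$ into at most $5S^3\Delta$ intervals. The midpoint $\xi$ of the longest has distance at least $\rho=|I|/(20S^3\Delta)$ from $Z$.

On the complex disc $|x-\xi|<\rho$, the roots of $q$ are pairwise distinct holomorphic functions. Each is identically zero or has no zero. For real $x$ in the disc, the real roots remain real and keep their order, and the other roots remain nonreal. The exact result of the operation is thus either 0 throughout or one zero-free branch $w(x)$, which has constant sign.

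Put $r=\rho/(2S\Delta)$. For $|x-\xi|\le r$, factoring a nonzero $q_j$ gives $1/2\le|q_j(x)/q_j(\xi)|\le2$. In the equation $\sum_jq_jw^j=0$, the largest term is at most $S$ times the second largest in modulus. Hence $\log|w(x)|$ lies within $\log(4S)$ of one of the at most $S^2$ numbers
$$\frac{\log|q_j(\xi)/q_i(\xi)|}{i-j},\qquad i>j,\quad q_i,q_j\not\equiv0 .$$
The disc is connected, so $\log|w|$ varies on it by at most $2S^2\log(4S)\le4S^3$.

By Cauchy's estimate, for $|x-\xi|\le r/2$ the Taylor polynomial of $w$ at $\xi$ of degree $\Delta$ has error at most
$$2^{-\Delta}\max_{|x'-\xi|\le r}|w(x')|\le2^{-S^3}|w(x)|.$$
This real polynomial is therefore an admissible stored value. The interval $I_{t+1}=[\xi-r/2,\xi+r/2]$ has length $|I|/(1000S^{10})$, which proves the claim.

Suppose the method stops after $T$ rounds. On $I_T$, the offset of $B_n$ in its output is a polynomial $y(x)$ of degree at most $\Delta$, and it is within $\eta$ of $x_n$ by Theorem 4.1. For $x=j2^{-n}$, the number $2^nx_n$ is 0 or 1 and has the parity of $j+1$. So $y(x)-2^{-n-1}$ changes sign between consecutive multiples of $2^{-n}$ in $I_T$. It follows that
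$$2^n|I_T|\le\Delta+2\le(2S)^{10}.$$
Together with (3.2), this gives the following theorem.

**Theorem 5.4.** *The family (5.1) has $N=6n+3$ and $\log(\bar c/\epsilon)=\Theta(N)$. Every method of size $S$ takes at least*
$$\frac{n}{10\log(2S)}-1$$
*rounds on some member of the family, for some admissible errors. If $S$ is polynomial in $N$, this is $\Omega(\log(\bar c/\epsilon)/\log N)$.* □

For methods of size polynomial in $N$ and $\log(\bar c/\epsilon)$, an iteration bound $O(N^\alpha\log^\beta(\bar c/\epsilon))$ thus requires $\alpha+\beta\ge1$. In particular, $\log(\bar c/\epsilon)$ cannot be replaced by $\log\log(\bar c/\epsilon)$ in the bound of [20]. Unlike [1, 2], the theorem assumes no barrier or central path. It does not cover methods that rely on exact arithmetic or on a particular rounding rule.

## 6. An example with a very short edge

The algorithms of [14, 15], when they apply, report exactly which edges shrink. We now show that an ε-optimal network may be wrong on this point unless $\epsilon$ is doubly exponentially small. The mechanism is repeated squaring, as in Khachiyan's example in semidefinite programming (see [19]). Here the quantity squared is the angle of an edge.

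We keep the coordinates $[X,Y]_k$. Let $\tau$ be a sufficiently small positive absolute constant whose reciprocal is an integer. We begin with a topology that is not full. It contains a path $z_0,z_1,\dots,z_{n+1}$ whose ends $z_0=[0,\tau]_0$ and $z_{n+1}=o_{n+1}$ are regular. Each movable vertex $z_k$ is also joined to the six regular points
$$[0,1]_k,\qquad[-1,0]_k,\qquad[\pm1,\pm1]_k .$$
These points are not collinear, so the length is strictly convex and the shortest network is unique.

As nominal forces, take the directions that the edges have when $\tau=0$ and all $z_k=o_k$. They are balanced, because the eight edges at $z_k$ then form four opposite pairs. Placing each movable $z_k$ at $o_k$ gives total excess at most $\tau^2$. By (2.2), in the shortest network $z_k$ lies within $O(\tau)$ of both diagonals through $o_k$. Hence $\|z_k-o_k\|=O(\tau)$, uniformly in $k$ and $n$.

Let $\sigma_k\ge0$ be the sine of the angle between $z_{k+1}-z_k$ and $d_k$. Fix $1\le k\le n$ and write $z_k=[\alpha,\beta]_k$. In these coordinates, the unit vectors from $z_k$ toward $z_{k-1}$, $[0,1]_k$, $z_{k+1}$, and $[-1,0]_k$ have the forms
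$$\big(s,-\sqrt{1-s^2}\big),\quad\big(s',\sqrt{1-s'^2}\big),\quad\big(\sqrt{1-t^2},t\big),\quad\big(-\sqrt{1-t'^2},t'\big),$$
where $|s|=\sigma_{k-1}$ and $|t|=\sigma_k$. Let $(u,u')$ be the sum of the unit vectors toward the four points $[\pm1,\pm1]_k$. Balance at $z_k$ gives
$$s+s'+u=\sqrt{1-t'^2}-\sqrt{1-t^2}, \tag{6.1}$$
$$t+t'+u'=\sqrt{1-s^2}-\sqrt{1-s'^2}. \tag{6.2}$$

The sum of the distances to the four points $[\pm1,\pm1]_k$ is strictly convex and even in each coordinate. Hence $u$, like $s'$, has the sign of $-\alpha$. Similarly $u'$, like $t'$, has the sign of $-\beta$. Here zero counts as a sign of its own.

The number $t$ also has the sign of $-\beta$. To see this, let $E_k$ be the total excess of the edge $z_kz_{k+1}$ and all edges beyond it. This is a convex function of $z_k,\dots,z_n$, and in the shortest network $z_{k+1},\dots,z_n$ minimize it for the given $z_k$. Its derivative in $\beta$ is $-t$. It vanishes when $z_k=[\alpha,0]_k$ and $z_j=o_j$ for $j>k$. Convexity therefore gives
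$$0\ge E_k+t\beta .$$
If $\beta=0$, then $E_k=0$, and so $t=0$. If $\beta\ne0$, then $E_k>0$, since zero excess would force $z_{k+1}=o_{k+1}$ and then $\beta=0$. In that case $t\beta<0$.

Put $a=\max(|s|,|s'|)$, which is at most $1/2$ for small $\tau$. The three terms on the left of (6.2) have a common sign, so $|t|+|t'|\le a^2$. Then (6.1) gives $|s'|\le|s'+u|\le|s|+a^4$. Thus $a\le2|s|$, and
$$\sigma_k\le4\sigma_{k-1}^2. \tag{6.3}$$

None of these angles vanishes. Suppose $\sigma_k=0$. Then $\beta=t'=u'=0$, so (6.2) gives $|s|=|s'|$ and (6.1) gives $|s|=|s'|+|u|$. Hence $u=0$, $\alpha=0$, and $s=s'=0$. That is, $z_k=o_k$ and $\sigma_{k-1}=0$. Repeating the argument leads to $z_1=o_1$ and $\sigma_0=0$, which contradicts $\tau\ne0$. For small $\tau$ we have $4\sigma_0\le1/2$, so (6.3) yields
$$0<4\sigma_n\le2^{-2^n}.$$

Next we make the topology full. Replace each movable $z_k$ by four Steiner points, one on each pair of opposite edges. Join these four by a tree with two more Steiner points and five new edges. Place all six points at $z_k$. The forces on the old edges extend to a balanced family in which the new edges carry forces of norm $O(\tau)<1$. By (2.1), this network is shortest, and the new edges shrink in every shortest network. The shortest network is thus still unique.

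The edge $z_nz_{n+1}$ passes through a point $[10,\gamma]_n$ with $0<|\gamma|\le20\sigma_n<1$, again for small $\tau$. Add the regular points $q=[10,0]_n$ and $q'=[10,\operatorname{sign}\gamma]_n$, and join both to a new Steiner point $B'$. Subdivide $z_nz_{n+1}$ by a Steiner point $B$, and join $B$ to $B'$.

By the triangle inequality, every network under this topology has length at least the previous minimum plus $\|q-q'\|$. Equality holds exactly when the previous network is kept and $B=B'=[10,\gamma]_n$. The edge $qB'$ then has length $|\gamma|$. Multiplying all coordinates by $1/\tau$, we obtain the last theorem.

**Theorem 6.1.** *For each $n\ge1$, there are $N=6n+4$ distinct points of the plane with integer coordinates of magnitude $O(N)$, and a full Steiner topology, such that the shortest network is unique and has an edge whose length is positive and $O(2^{-2^n})$.* □

Moving $B'$ onto $q$ increases the total length by exactly the length of this edge. Hence some ε-optimal network shrinks the edge wrongly unless $\log(1/\epsilon)\ge2^n-O(1)$. At that accuracy the bound of [20] is exponential in $N$, although the input has only $O(N\log N)$ bits.

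## 7. Conclusions

We have shown that a planar network under a given full Steiner topology can carry out the recurrence (1.1). As a result, computing such a network to high accuracy is P-complete, and its degenerate form can change exponentially often as one point moves. In the model of Definition 5.3 with polynomial size, $\Omega(\log(\bar c/\epsilon)/\log N)$ iterations are necessary when $\log(\bar c/\epsilon)=\Theta(N)$. We have also shown that small integer data can produce a doubly exponentially short edge. Choosing the best topology has long been known to be NP-hard [10], and these obstacles remain after the topology has been fixed.

Our bounds concern the number of successive steps and do not limit the total number of operations beyond that. They also do not show that the product $\sqrt N\log(\bar c/\epsilon)$ is necessary. Finally, Theorem 6.1 leaves open whether the shrinking edges of a planar shortest network can be identified in polynomial time by some other means.

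## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, in Proc. 54th ACM STOC, 2022; arXiv:2201.02186.

[3] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[4] J. Canny and J. Reif, *New lower bound techniques for robot motion planning problems*, in Proc. 28th IEEE FOCS, 1987, pp. 49–60.

[5] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford, *Geometric median in nearly linear time*, in Proc. 48th ACM STOC, 2016; arXiv:1606.05225.

[6] L. Csanky, *Fast parallel matrix inversion algorithms*, SIAM J. Comput., 5 (1976), pp. 618–623.

[7] F. Cucker and D. Grigoriev, *Complexity lower bounds for approximation algebraic computation trees*, J. Complexity, 15 (1999), pp. 499–512.

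[8] D. Dobkin, R. J. Lipton, and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett., 8 (1979), pp. 96–97.

[9] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, in Proc. 53rd ACM STOC, 2021; arXiv:2011.05365.

[10] M. R. Garey, R. L. Graham, and D. S. Johnson, *The complexity of computing Steiner minimal trees*, SIAM J. Appl. Math., 32 (1977), pp. 835–859.

[11] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] D. Helmbold and E. Mayr, *Fast scheduling algorithms on parallel computers*, in Advances in Computing Research, vol. 4, JAI Press, 1987, pp. 39–68.

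[14] F. K. Hwang, *A linear time algorithm for full Steiner trees*, Oper. Res. Lett., 4 (1986), pp. 235–237.

[15] F. K. Hwang and J. F. Weng, *The shortest network under a given topology*, J. Algorithms, 13 (1992), pp. 468–488.

[16] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, pp. 159–175.

[17] K. Mulmuley, *Lower bounds in a parallel model without bit operations*, SIAM J. Comput., 28 (1999), pp. 1460–1509.

[18] M. L. Overton, *A quadratically convergent method for minimizing a sum of Euclidean norms*, Math. Programming, 27 (1983), pp. 34–63.

[19] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim., 34 (2024), pp. 977–1005.

[20] G. Xue and Y. Ye, *An efficient algorithm for minimizing a sum of Euclidean norms with applications*, SIAM J. Optim., 7 (1997), pp. 1017–1036.

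[21] Y. Yomdin, *Volume growth and entropy*, Israel J. Math., 57 (1987), pp. 285–300.
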